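# Exponential instability in decoding the stationary state of a mean field game from delayed perturbations of arbitrary size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Lo showed that the Cauchy data generated by small boundary perturbations determine the stationary state, the Hamiltonian and the running cost of a quadratic mean field game. We prove that the stability of this decoding is at best logarithmic, even if perturbations of arbitrary size are allowed after a waiting period. On any smooth bounded domain in dimension $n\ge2$, we construct pairs of games with zero running cost whose conformal factors are bounded in $C^k$, $k\geq 2$, and uniformly as close to a constant as we wish. Their stationary densities differ by at least $cN^{-k-1}$ in $L^1$. Their Cauchy data have relative error at most $Ce^{-c\sqrt N}$ for all smooth perturbations that offer no large exit reward during a fixed initial time interval. The cause is a small inclusion that fast agents avoid. Without it, for $k\ge13$ and even $N$, polynomial accuracy distinguishes the corresponding pairs. For small perturbations the error is $Ce^{-cN}$, and admissible polynomial running costs are allowed.

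## 1 Introduction

### 1.1 Mathematical Setup

Mean field games (MFGs), introduced by Lasry and Lions [13] and by Huang, Malhamé and Caines [8], describe Nash equilibria in large populations of small agents. In applications, the agents' costs and the equilibrium itself are often unknown, and only the boundary of the state space is accessible. This leads to the problem of decoding a game from boundary observations.

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a smooth bounded connected domain with boundary $\Sigma$ and outer normal $\nu$. Put $Q=\Omega\times(0,T)$ and $\Gamma=\Sigma\times(0,T)$. We consider

$$
\begin{cases}
-\partial_tu-\Delta u+\kappa(x)|\nabla u|^2=F(x,m)&\text{in }Q,\\
\partial_tm-\Delta m-2\nabla\cdot(\kappa m\nabla u)=0&\text{in }Q,\\
u=u_0+g,\quad m=m_0+h&\text{on }\Gamma,\\
u(\cdot,T)=u_0,\quad m(\cdot,0)=m_0&\text{in }\Omega.
\end{cases}\tag{1.1}
$$

Here $u$ is the value function and $m$ is the population density. An agent who chooses the drift $\alpha$ pays $|\alpha|^2/(4\kappa)+F$ per unit time, and pays $u_0+g$ on leaving $\Omega$. Negative values of $g$ are thus exit rewards. The pair $(g,h)$ perturbs a stationary state $U=(u_0,m_0)$, which satisfies $F(x,m_0)=0$ and

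$$
-\Delta u_0+\kappa|\nabla u_0|^2=0,\qquad -\Delta m_0-2\nabla\cdot(\kappa m_0\nabla u_0)=0\quad\text{in }\Omega.\tag{1.2}
$$

The inverse problem is to recover $X=(\kappa,F,U)$ from the Cauchy data $(u,\nabla u,m,\nabla m)|_\Gamma$.

Liu and Lo [15, Theorem 2.5], continuing [16], established unique identifiability from small perturbations when the Hamiltonian lies in a known conformal class. System (1.1) is their system for the Euclidean class. Their proposed experiment is to wait until the game is stationary and then perturb its boundary values.

We ask how far this result can be made quantitative. Smallness is a natural hypothesis to give up, because a large reward makes agents cross $\Omega$ almost deterministically, along rays that can resolve fine structure. Nevertheless, we construct configurations $X_\pm$, indexed by a large integer $N$, with

$$
\|m_{0,+}-m_{0,-}\|_{L^1(\Omega)}\ge cN^{-k-1},\qquad \text{relative error of the Cauchy data}\le Ce^{-c\sqrt N}.
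$$

The constants do not depend on $(g,h)$, provided that $g\ge-1$ during a fixed waiting period $[0,t_0]$. These examples have $F=0$, so the obstruction is present even when the running cost is known.

### 1.2 Technical Developments and Discussion

Hölder and Lipschitz estimates are known for MFG inverse problems that also use interior observations; see, for instance, [9, 10]. The results of [15, 16] use lateral data and concern uniqueness. The survey [18] reviews the wider theory for nonlinear equations, in which much less is known about large data than about small data.

Exponential instability for the Calderón problem is due to Mandache [17]. His counting argument was developed by Di Cristo and Rondi [3] and by Koch, Rüland and Salo [11]. It rests on uniform smoothing properties of the forward problem. For (1.1), the drift $-2\kappa\nabla u$ has no bound that is uniform in $g$, and Proposition 2.6 shows that this can destroy the exponential smallness. We know of no earlier instability estimate for such a system that is uniform in the size of the boundary data.

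Our construction has two ingredients. Firstly, we place in $\Omega$ a small inclusion in which motion is slightly more expensive. A region missed by minimizing geodesics is a classical obstruction to boundary rigidity [19]. The closest quantitative precedent is the work of Busch, Lassas, Oksanen and Salo [2], who prove exponential instability for a linear wave equation in the shadow of an obstacle. For our nonlinear parabolic system, we turn the geometric obstruction into an estimate on all solutions by means of the Li–Yau inequality [14] and two barriers.

Secondly, we put inside the inclusion two patterns $\pm N^{-k}\chi\cos N\vartheta$, which are exchanged by a rotation through $\pi/N$. Diao and Durdiev [4] use such pairs in linear elasticity, together with spherical harmonics. We instead continue the solution holomorphically in the rotation angle. For small perturbations this is an instance of the parameter trick of Angenent [1], localized as in [5]. For large perturbations we use the Hopf–Cole transformation, a standard tool for quadratic MFGs [7], and obtain a continuation to a disc of radius $c/\sqrt N$.

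Section 2 states the results. Section 3 treats the forward problems and defines the examples. Section 4 develops the method of complex rotations, and Section 5 proves the main theorem.

## 2 Preliminaries

### 2.1 Admissible class

**Definition 2.1.** A configuration $X=(\kappa,F,U)$ is *admissible* if:

1. $\kappa\in C^\infty(\overline\Omega)$ is positive;
2. $U$ is a smooth solution of (1.2), with $m_0>0$ and $\nabla u_0\ne0$ on $\overline\Omega$;
3. $z\mapsto F(\cdot,z)$ is entire with values in $C^{2+\alpha}(\overline\Omega)$ for some $\alpha\in(0,1)$, and $F=\partial_zF=0$ at $z=m_0(x)$.

These are the hypotheses of [15], with non-degeneracy required at every point. By the third condition, the linearization of (1.1) at $U$ is triangular and hence uniquely solvable. This is the stability of $U$ required in [15]. We understand it in $W^{2,1}_p(Q)$, for a fixed $p>n+2$, to avoid higher order compatibility conditions.

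**Definition 2.2.** Let $\mathcal P$ be the set of real pairs $(g,h)\in C^\infty(\overline\Gamma)^2$ such that $g=0$ near $t=T$, $h=0$ near $t=0$, and $m_0+h\ge0$. For $0<t_0<T$, let $\mathcal P(t_0)$ consist of those pairs with $g\ge-1$ for $t\le t_0$.

Thus $\mathcal P(t_0)$ contains every element of $\mathcal P$ that is switched on after time $t_0$, whatever its size or frequency.

Since the inputs are unbounded, we measure errors relative to the size of the Cauchy data. Let $X_1,X_2$ have zero running cost and satisfy $U_1=U_2$ on $\Sigma$. Let $(u_i,m_i)$ be their responses to $(g,h)$. Define a function on $\Gamma$ by

$$
E=1+\|g\|_{C^2(\overline\Gamma)}+\min_{i=1,2}|\partial_\nu u_i|,
$$

and set

$$
d_u=\sup_\Gamma\frac{|\nabla u_1-\nabla u_2|}{E},\qquad
d_m=\frac{\|\nabla m_1-\nabla m_2\|_{L^1(\Gamma)}}{1+\int_\Gamma(m_0+h)E},\qquad
d(X_1,X_2)=\sup_{\mathcal P(t_0)}(d_u+d_m).
$$

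The Dirichlet data agree, so only normal derivatives contribute.

### 2.2 Main instability results

**Theorem 2.3.** Fix $K>1$, an integer $k\ge2$, a time $t_0\in(0,T)$ and an open ball $\mathcal O\subset\Omega$. There are $c,C>0$ such that, for every sufficiently large integer $N$, there exist admissible configurations $X_\pm=(\kappa_\pm,0,U_\pm)$ with the following properties.

**(a)** We have $1\le\kappa_\pm\le K$, $\kappa_\pm=K$ outside $\mathcal O$, $\|\kappa_\pm\|_{C^k}\le C$, $|\nabla u_{0,\pm}|\ge c$ and $m_{0,\pm}\ge c$. The traces $U_\pm|_\Sigma$ coincide and do not depend on $N$.

**(b)** In $L^1(\Omega)$,

$$
\|\kappa_+-\kappa_-\|\ge cN^{-k},\qquad \|m_{0,+}-m_{0,-}\|\ge cN^{-k-1},\qquad \|u_{0,+}-u_{0,-}\|\ge cN^{-k-2}.
$$

**(c)** We have $d_u\le Ce^{-c\sqrt N}$ for all $(g,h)\in\mathcal P$, and $d_m\le Ce^{-c\sqrt N}$ for all $(g,h)\in\mathcal P(t_0)$.

Choosing $N=\lceil C|\log\varepsilon|^2\rceil$ gives a lower bound for every modulus of continuity.

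**Corollary 2.4.** Let $\omega$ be nondecreasing. Suppose that

$$
\|m_{0,1}-m_{0,2}\|_{L^1}\le\omega(d(X_1,X_2))
$$

for all admissible pairs with zero running cost that satisfy (a). Then $\omega(\varepsilon)\ge c|\log\varepsilon|^{-2(k+1)}$ for small $\varepsilon$. The same holds for $\kappa$ and $u_0$, with $k+1$ replaced by $k$ and $k+2$ respectively.

For the small perturbations used in [15], we can include interaction between the agents and obtain a stronger bound.

**Theorem 2.5.** Let $\kappa_\pm,U_\pm$ be those constructed for Theorem 2.3. Let $f$ be a real polynomial with $f(0)=f'(0)=0$, and put $F_\pm(x,z)=f(z-m_{0,\pm}(x))$. There are $\varepsilon_0,c,C>0$, independent of large $N$, such that for $(g,h)\in\mathcal P$ with $\|(g,h)\|_{C^2}\le\varepsilon_0$, the unique solutions of (1.1) near $U_\pm$ satisfy

$$
\|\nabla u_+-\nabla u_-\|_{L^\infty(\Gamma)}+\|\nabla m_+-\nabla m_-\|_{L^\infty(\Gamma)}\le Ce^{-cN}.
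$$

For these data the exponents in Corollary 2.4 are halved. If $f(z)=z^2$, then $\partial_zF_+-\partial_zF_-=-2(m_{0,+}-m_{0,-})$, so the recovery of the running cost is unstable as well.

The inclusion in Theorem 2.3 may be arbitrarily small and arbitrarily weak, but it cannot be omitted from the construction.

**Proposition 2.6.** Carry out the construction of Section 3.2 with the constant background $\kappa_*\equiv1$. If $k\ge13$ and $N$ is large and even, then $d(X_+,X_-)\ge cN^{-k-9-3n/2}$.

**Remark 2.7.** The waiting period is used only to control the population already present at $t=0$. We do not expect the bound on $d_m$ to hold without it. We do not prove that the exponent $\sqrt N$ is optimal, and we make no claim about large perturbations when $F\ne0$.

Below, $N$ is large, and $c,C$ never depend on $N,g,h$. The letter $\eta$ denotes a quantity $Ce^{-c\sqrt N}$ whose constants may change between occurrences. We write $B_r$ for the ball of radius $r$ about the origin, and $G_r(x)=(4\pi r)^{-n/2}e^{-x\cdot x/(4r)}$ for the heat kernel.

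## 3 Well-posedness of the forward problems

### 3.1 Solutions for arbitrary boundary data

Let $F=0$ and $1\le\kappa\le K$. We use the classical fact that the equation $\partial_tu-\Delta u+\kappa|\nabla u|^2=0$ and its stationary version have unique smooth solutions for arbitrary smooth compatible Dirichlet data on smooth bounded domains [12, Chapter V], [6, Chapter 15]. Given $u$, the equation for $m$ is linear and has a unique solution in $W^{2,1}_p(Q)$ [12, Chapter IV]. Hence (1.1) is well posed for every $(g,h)\in\mathcal P$. By the implicit function theorem, $u$ depends smoothly on $g$.

Reverse time and put

$$
\phi(x,t)=e^{-u(x,T-t)},\qquad \Phi=\phi^K.
$$

Extend $\phi$ by $e^{-u_0}$ to $t\le0$. It is then a smooth positive solution of

$$
P_\kappa\phi:=\partial_t\phi-\Delta\phi-(\kappa-1)\frac{|\nabla\phi|^2}{\phi}=0,\qquad t\le T.
$$

The functions $u,m,g,h$ will always be written in the original time. Every Dirichlet problem on an interval $(-\infty,\tau]$ will have data and solution independent of $t$ for $t\le0$. It is therefore an elliptic problem followed by a parabolic one. We shall use three facts.

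**(P1)** The function $\phi$ is supercaloric. The function $\Phi$ is subcaloric, and is caloric where $\kappa=K$. Indeed, $(\partial_t-\Delta)\phi^j=j(\kappa-j)\phi^{j-2}|\nabla\phi|^2$.

**(P2)** The comparison principle holds for positive subsolutions and supersolutions of $P_\kappa$. The difference of their logarithms satisfies a linear inequality without a zeroth order term.

**(P3)** The operator $P_\kappa$ is positively homogeneous, and $P_\kappa(\phi_1+\phi_2)\ge P_\kappa\phi_1+P_\kappa\phi_2$ for positive functions. This follows from the subadditivity of $(\xi,s)\mapsto|\xi|^2/s$. In particular, adding a positive constant to a solution gives a supersolution. Hence two positive solutions differ by at most the supremum of their absolute difference on the lateral boundary.

### 3.2 The two configurations

Set

$$
\rho=\frac{8}{1-K^{-1/2}},\qquad D=9\rho^2,\qquad S=\partial B_D.
$$

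After a translation and a parabolic dilation, which only affect the constants, we may assume $\mathcal O=B_{2D}$. Fix a smooth $\kappa_*$ with values in $[1,K]$, equal to $1$ on $B_\rho$ and to $K$ outside $B_{\rho+1}$.

Let $\vartheta$ be the polar angle in the $(x_1,x_2)$-plane, and let $R_\theta$ be the rotation of that plane through $\theta$. Choose $\chi\in C_c^\infty(B_1;[0,\frac12])$ that is invariant under all $R_\theta$, vanishes near $\{x_1=x_2=0\}$, and satisfies $\chi(e_1/2)>0$. Define

$$
b_\pm=N^{-k}\chi\,(1\pm\cos N\vartheta),\qquad \kappa_\pm=\kappa_*+b_\pm,\qquad \kappa^\theta=\kappa_*+b_+\circ R_{-\theta}.
$$

The family $\kappa^\theta$ has period $2\pi/N$, with $\kappa^0=\kappa_+$ and $\kappa^{\pi/N}=\kappa_-$. Also $\|\kappa^\theta-\kappa_*\|_{C^1}\le C/N$.

We solve (1.2) with $u_0=\delta x_1$ and $m_0=1$ on $\Sigma$. If $\delta>0$ is small and $\|\kappa-\kappa_*\|_{C^1}\le1$, the contraction principle gives a solution with

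$$
\|u_0-\delta x_1\|_{W^{2,p}}\le C\delta^2,\qquad \|m_0-1\|_{W^{2,p}}\le C\delta.
$$

Fix $\delta$ so small that $\partial_1u_0\ge\delta/2$ and $m_0\ge1/2$. The solution is smooth by elliptic regularity. It is the only real solution: the maximum principle applies to $u_0$, and the operator acting on $m_0$ is a small perturbation of $-\Delta$.

Denote the states corresponding to $\kappa_*,\kappa^\theta,\kappa_\pm$ by $U_*=(u_*,m_*)$, $U^\theta$ and $U_\pm$. The linearization of (1.2) at $U_*$ is triangular with invertible diagonal entries. The implicit function theorem therefore gives $U_\pm\to U_*$ in $W^{2,p}$ as $N\to\infty$. Part (a) of Theorem 2.3 holds by construction.

**Lemma 3.1.** Part (b) of Theorem 2.3 holds.

*Proof.* The first estimate follows from $\kappa_+-\kappa_-=2N^{-k}\chi\cos N\vartheta$. The function $w=u_{0,+}-u_{0,-}$ vanishes on $\Sigma$ and solves

$$
-\Delta w+\kappa_-\nabla(u_{0,+}+u_{0,-})\cdot\nabla w=-2N^{-k}\chi\cos(N\vartheta)|\nabla u_{0,+}|^2.
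$$

By Schauder estimates, $u_{0,\pm}$ are bounded in $C^2$. Testing with $\chi\cos N\vartheta$ and moving all derivatives off $w$ gives $cN^{-k}\le CN^2\|w\|_{L^1}$. The equation also gives $\|w\|_{W^{2,p}}\le CN^{-k}$.

For $\mu=m_{0,+}-m_{0,-}$ we consequently have, in $L^p$,

$$
\begin{aligned}
-\Delta\mu-2\nabla\cdot(\kappa_-\mu\nabla u_{0,-})
&=2\nabla\cdot\big(m_{0,+}[(\kappa_+-\kappa_-)\nabla u_{0,+}+\kappa_-\nabla w]\big)\\
&=-4N^{1-k}\big(\xi\sin N\vartheta+o(1)\big),
\end{aligned}
$$

where $\xi=\chi m_*\nabla\vartheta\cdot\nabla u_*$. This smooth compactly supported function is not zero, because $u_*(e_1/2)>u_*(-e_1/2)$. Testing with $\xi\sin N\vartheta$ gives $cN^{1-k}\le CN^2\|\mu\|_{L^1}$. ∎

## 4 Complex rotations

**Lemma 4.1.** Let $N\sigma\ge2\pi$. Suppose that $\Theta$ is holomorphic and bounded by $M$ in $|\theta|<2\sigma$, and agrees on the real diameter with a function of period $2\pi/N$. Then

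$$
|\Theta(\pi/N)-\Theta(0)|\le5Me^{-N\sigma}.
$$

*Proof.* By analytic continuation, $\Theta(\theta+\pi/N)=\Theta(\theta-\pi/N)$ for $|\theta|<3\sigma/2$. In the Fourier coefficient

$$
c_j=\frac N{2\pi}\int_{-\pi/N}^{\pi/N}\Theta(\theta)e^{-ijN\theta}\,d\theta,
$$

we may therefore move the contour to $\operatorname{Im}\theta=\pm\sigma$, since the vertical sides cancel. This gives $|c_j|\le Me^{-|j|N\sigma}$. The difference in question is at most $2\sum_{j\ne0}|c_j|$. ∎

### 4.1 Stationary states and small perturbations

Let $\zeta\in C_c^\infty(B_3)$ be radial and equal to $1$ on $B_1$. For real $\theta$, put $Y_\theta(x)=R_{\theta\zeta(x)}x$. Then $\kappa^\theta\circ Y_\theta=\kappa_+$, and

$$
DY_\theta=R_{\theta\zeta}(I+\theta J),\qquad J=(-x_2,x_1,0,\dots,0)^T(\nabla\zeta)^T,\qquad J^2=0.
$$

Thus $Y_\theta$ is a volume preserving diffeomorphism. Pulling back by it replaces $\Delta u$, $|\nabla u|^2$ and $\nabla\cdot(\kappa^\theta m\nabla u)$ by

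$$
\nabla\cdot(\Xi_\theta\nabla u),\qquad \Xi_\theta\nabla u\cdot\nabla u,\qquad \nabla\cdot(\kappa_+m\,\Xi_\theta\nabla u).
$$

Here $\Xi_\theta=(I-\theta J)(I-\theta J)^T$ is polynomial in $\theta$ and independent of $N$.

**Lemma 4.2.** We have $|m_{0,+}-m_{0,-}|\le Ce^{-cN}$ outside $B_2$. Moreover, $\theta\mapsto m_0^\theta\circ R_\theta\in C(\overline B_2)$ has a bounded holomorphic extension to a disc about $0$. The radius and the bound are independent of $N$.

*Proof.* The pulled back stationary system is a continuous polynomial map of

$$
(U,\theta,b_+)\in (W^{2,p})^2\times\mathbb C\times C^1
$$

into $(L^p)^2$, with complex scalars. At $(U_*,0,0)$, its derivative in $U$ with zero Dirichlet data is invertible. The holomorphic implicit function theorem gives a bounded holomorphic solution on a fixed neighbourhood of $(\theta,b_+)=(0,0)$. For real parameters this solution is real, and hence equals $U^\theta\circ Y_\theta$.

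For the first assertion, take $\zeta$ supported in $B_2$ and apply Lemma 4.1 at each point outside $B_2$. For the second, take $\zeta=1$ on $B_2$. ∎

*Proof of Theorem 2.5.* Consider (1.1) with $\kappa^\theta$, $U^\theta$ and the cost $f(m-m_0^\theta)$. Use

$$
(u-u_0^\theta,m-m_0^\theta)\circ Y_\theta\in W^{2,1}_p(Q)^2
$$

as the unknown, and subtract extensions of $g,h$ given by a fixed extension operator in $x$. Since $p>n+2$, functions in this space and their gradients are continuous on $\overline Q$. The system is therefore a continuous polynomial map, with values in $L^p(Q)^2$, of the unknown and of the parameters $(\theta,b_+,U^\theta\circ Y_\theta,g,h)$.

At the parameter value $(0,0,U_*,0,0)$, the linearization about zero is triangular and invertible, because $f'(0)=0$. We obtain a small solution, holomorphic in $\theta$ on a fixed disc, for all $(g,h)$ in a fixed ball.

The same argument without the pullback, with $b_+\circ R_{-\theta}$ in place of $b_+$, gives uniqueness in a fixed neighbourhood of $U^\theta$. After shrinking the disc and the ball, our solution for real $\theta$ is the pullback of this unique solution. Since $Y_\theta$ is the identity near $\Sigma$, the values of $\nabla u$ and $\nabla m$ at each point of $\Gamma$ are bounded, holomorphic and $2\pi/N$-periodic in $\theta$. Lemma 4.1 completes the proof. ∎

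### 4.2 Arbitrary positive solutions in a ball

The next lemma requires no bound on the derivatives or on the logarithm of the boundary data.

**Lemma 4.3.** Let $0\le\tau\le T$, and let $0<\varphi\le1$ be smooth Dirichlet data on $\partial B_5\times(-\infty,\tau]$. For real $\theta$, let $\psi^\theta$ be the positive solution of

$$
P_{\kappa^\theta}\psi^\theta=0\ \text{ in }B_5\times(-\infty,\tau],\qquad \psi^\theta=\varphi+e^{-\sqrt N}\ \text{ on }\partial B_5.
$$

The following hold uniformly in $\varphi$ and $\tau$.

1. $|\psi^{\pi/N}-\psi^0|\le\eta$ on $(B_5\setminus B_2)\times(-\infty,\tau]$.
2. The map $\theta\mapsto\log\psi^\theta(R_\theta\,\cdot,\tau)\in C(\overline B_2)$ extends holomorphically to $|\theta|<c/\sqrt N$, with bound $C\sqrt N$.

*Proof.* Put $L=\sqrt N$. Let $H$ be the caloric function with the same boundary data, so that $e^{-L}\le H\le2$.

*Step 1: complex extension of $H$.* For a cutoff $\beta$ supported where $H$ is caloric, Duhamel's formula gives

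$$
\beta H(t)=G_r*(\beta H(t-r))+\int_0^r\Big[G_s*(H(t-s)\Delta\beta)-2\nabla G_s*(H(t-s)\nabla\beta)\Big]ds.\tag{4.1}
$$

Take $0\le\beta\in C_c^\infty(B_5)$ equal to $1$ on $B_4$. If $\operatorname{Re}z\in B_3$, $|\operatorname{Im}z|<1/4$ and $y\in\operatorname{supp}\nabla\beta$, then $\operatorname{Re}[(z-y)\cdot(z-y)]\ge15/16$. So (4.1) extends $H$ holomorphically to such $z$. For $r\le1/(10L)$, the integral term is at most

$$
C\int_0^re^{-1/(5s)}ds\le Ce^{-2L}.
$$

Fix $x\in\overline B_2$ and $t\le\tau$. Let $|z-x|\le c_1/L$ and $0\le t-t'\le c_1/L^2$. Apply (4.1) at time $t$ with $r=1/(10L)$, and at time $t'$ with $r'=r-(t-t')$. The first terms are integrals of the same nonnegative function, and

$$
G_{r'}(z-y)/G_r(x-y)=1+O(c_1)\qquad(y\in B_5).
$$

Fixing $c_1$ small, we obtain

$$
|H(z,t')-H(x,t)|\le Cc_1H(x,t)+Ce^{-2L}\le\tfrac14H(x,t).\tag{4.2}
$$

Put $\sigma=c_1/(20L)$ and $H_\theta(x,t)=H(R_\theta x,t)$. For complex $|\theta|<2\sigma$, (4.2) and Cauchy's estimate give

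$$
|H_\theta-H|\le H/4,\qquad |\nabla H_\theta|\le CLH\qquad\text{on }\overline B_2.\tag{4.3}
$$

*Step 2: a weighted linear estimate.* Let $e^{r\Delta}$ be the Dirichlet heat semigroup of $B_5$, and set

$$
\mathcal Vq(t)=\int_0^\infty e^{r\Delta}q(t-r)\,dr.
$$

This function solves $(\partial_t-\Delta)\mathcal Vq=q$ with zero boundary data. We have $e^{r\Delta}H(t-r)\le\min\{H(t),Ce^{-cr}\}$. Since $H\ge e^{-L}$, splitting the integral at $r=CL$ yields

$$
|q|\le H\quad\Longrightarrow\quad|\mathcal Vq|\le CLH\quad\text{in }B_5.\tag{4.4}
$$

The interior gradient estimate on backward cylinders of radius $c_1/L$, together with (4.2), then gives $|\nabla\mathcal Vq|\le CL^2H$ on $\overline B_2$. Thus

$$
\|\mathcal Vq\|_*\le CL\sup\frac{|q|}H,\qquad\text{where}\quad \|w\|_*=\sup_{\overline B_2\times(-\infty,\tau]}\frac{|w|+L^{-1}|\nabla w|}{H}.
$$

*Step 3: the nonlinear equation.* We work with complex functions $w$ that are independent of $t\le0$ and are continuous together with $\nabla w$. For $\|w\|_*\le1/4$, put

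$$
q_\theta(w)=b_+\frac{\nabla(H_\theta+w)\cdot\nabla(H_\theta+w)}{H_\theta+w}.
$$

By (4.3) and $b_+\le L^{-4}$,

$$
|q_\theta(w)|\le CL^{-2}H,\qquad |q_\theta(w)-q_\theta(w')|\le CL^{-2}H\|w-w'\|_*.
$$

Hence $w\mapsto\mathcal Vq_\theta(w)$ maps this ball into itself and has Lipschitz constant at most $C/L$. Its fixed point $w_\theta$ is a uniform limit of Picard iterates, so it is holomorphic in $\theta$. Extend it to $B_5$ by $w_\theta=\mathcal Vq_\theta(w_\theta)$.

For real $\theta$, the function $w_\theta$ is real. Estimate (4.4) also holds with $H_\theta$ in place of $H$, and gives $|w_\theta|\le H_\theta/2$ throughout $B_5$. Thus $H_\theta+w_\theta$ is a positive solution for $P_{\kappa_+}$. By uniqueness,

$$
\psi^\theta\circ R_\theta=H_\theta+w_\theta.
$$

For complex $\theta$ we have $|H_\theta+w_\theta-H|\le H/2$ on $\overline B_2$. This proves the second assertion.

*Step 4: rotating back.* The function $w_\theta$ is uniformly bounded and is caloric for $1<|x|<5$. Apply (4.1) to it, with $r=1$ and a cutoff supported in this annulus and equal to $1$ near $\partial B_2$. We find that $w_\theta(z,t)$ is bounded and holomorphic in $(\theta,z)$ for $z$ in a fixed complex neighbourhood of $\partial B_2$.

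For $|x|=2$, Lemma 4.1 therefore applies to

$$
\psi^\theta(x,t)=H(x,t)+w_\theta(R_{-\theta}x,t).
$$

Since $N\sigma=c\sqrt N$, it gives the first assertion on $\partial B_2$. The difference $\psi^{\pi/N}-\psi^0$ is caloric in $B_5\setminus B_2$ and vanishes on $\partial B_5$, so the maximum principle finishes the proof. ∎

## 5 Proof of Main Theorem

It remains to prove (c). Fix $(g,h)\in\mathcal P$, let $\phi_\pm,\Phi_\pm$ be as in Section 3.1, and put

$$
\Lambda(t)=\max_\pm\ \sup_{B_5\times(-\infty,t]}\phi_\pm.
$$

Lemma 4.3 produces errors of size $\eta\Lambda(t)$. We first establish the estimate that controls their effect outside the inclusion.

Set $a=D/\sqrt K$. Since

$$
(\rho-5)+\frac{D-\rho}{\sqrt K}=a+3,
$$

there is a smooth radial function $\lambda\ge0$ with

$$
\lambda=0\ \text{ on }B_5,\qquad \lambda=a+1\ \text{ outside }B_D,\qquad \kappa_\pm|\nabla\lambda|^2\le1-c.
$$

It suffices to choose its radial derivative smaller than $1$ on $(5,\rho)$ and smaller than $K^{-1/2}$ on $(\rho,D)$, with compact support in these intervals and integral $a+1$.

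For $0\le t<\tau\le T$, define

$$
Z_1=e^{C_1t}\sum_{j=0}^\infty e^{j(a+\lambda(x))-j^2(\tau-t)},\qquad
Z_2=e^{C_1t}\sum_{j=0}^\infty e^{j(a-\lambda(x))-j^2(\tau-t)}.
$$

If $z_j$ is the $j$th summand of either series, including the factor $e^{C_1t}$, then

$$
\frac{P_{\kappa_\pm}z_j}{z_j}\ge C_1+j^2(1-\kappa_\pm|\nabla\lambda|^2)-j|\Delta\lambda|\ge1
$$

for a suitable fixed $C_1$. By (P3),

$$
P_{\kappa_\pm}Z_i\ge Z_i\ge1.\tag{5.1}
$$

On $B_5$, both barriers equal the same increasing function $z(t)$. On $S$ they satisfy

$$
Z_1\ge c\exp\frac{(2a+1)^2}{4(\tau-t)},\qquad Z_2\le C.\tag{5.2}
$$

For the first inequality, keep the term with $j$ nearest to $(2a+1)/(2(\tau-t))$. For the second, use $a-\lambda=-1$.

**Lemma 5.1.** For $x,y\in S$ and $-1\le t<\tau\le T$,

$$
\phi_\pm(x,t)\le C\phi_\pm(y,\tau)\exp\frac{(2a+1)^2}{4(\tau-t)}.\tag{5.3}
$$

Moreover, $\phi_\pm\ge c$ on $S\times[0,T]$, and

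$$
\Lambda(t)\le Cz(t)\max_\pm\phi_\pm(y,\tau)\qquad(y\in S,\ 0\le t<\tau).\tag{5.4}
$$

*Proof.* We use the local Li–Yau inequality [14, Theorem 1.2] in the following form. If $\Phi>0$ is caloric on $\{|x-x_0|<1\}\times[s-1,s]$ and $\alpha>1$, then

$$
|\nabla\log\Phi|^2-\alpha\,\partial_t\log\Phi\le C(n,\alpha)\quad\text{at }(x_0,s).
$$

By (P1), this applies to $\Phi_\pm$ at every point with $2\rho\le|x_0|\le D$.

Since $n\ge2$, there is a unit vector $e$ with $e\cdot x\ge0$ and $e\cdot y\ge0$. The broken line from $x$ through $3\rho e$ to $y$ has length at most

$$
2\sqrt{D^2+9\rho^2}\le2D+1.
$$

It stays in $\overline B_D\setminus B_{2\rho}$, because $|(1-s)3\rho e+sx|^2\ge9\rho^2/2$ for $0\le s\le1$, and likewise for $y$.

Traverse this line at constant speed $v$ during $[t,\tau]$. By the Li–Yau inequality, the derivative of $\log\Phi_\pm$ along the path is at least $-\alpha v^2/4-C$. Integrating and dividing by $K$ gives

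$$
\log\frac{\phi_\pm(x,t)}{\phi_\pm(y,\tau)}\le\frac{\alpha(2a+K^{-1/2})^2}{4(\tau-t)}+C.
$$

Choose $\alpha>1$ so that the numerator equals $(2a+1)^2$. This proves (5.3).

Now let $\tau\ge0$. Taking $t=-1$ in (5.3) gives $\phi_\pm(y,\tau)\ge c$. Since $\phi_\pm\le C$ for $t\le0$, it also gives $\phi_\pm\le C\phi_\pm(y,\tau)$ at those times. By (5.1)–(5.3) and comparison,

$$
\phi_\pm\le C\phi_\pm(y,\tau)Z_1\quad\text{on }B_D\times[0,\tau).
$$

Restricting to $B_5$ proves (5.4). ∎

### 5.1 Cauchy Data of the Value Function

**Proposition 5.2.** For all $(g,h)\in\mathcal P$ and all $t\le T$,

$$
|\phi_+-\phi_-|\le\eta\Lambda(T)\quad\text{in }\Omega\setminus B_2,\tag{5.5}
$$

$$
|\log\phi_+-\log\phi_-|\le\eta\quad\text{in }\Omega\setminus B_D.\tag{5.6}
$$

*Proof.* Let $\psi$ solve $P_{\kappa_-}\psi=0$ in $B_5\times(-\infty,T]$, with $\psi=\phi_+$ on $\partial B_5$. For each $t\ge0$, apply Lemma 4.3 with final time $t$ and $\varphi=\phi_+/\Lambda(t)$. By (P3), the functions $\psi^0$ and $\psi^{\pi/N}$ differ from $\phi_+/\Lambda(t)$ and $\psi/\Lambda(t)$ by at most $e^{-\sqrt N}$. Hence

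$$
|\psi-\phi_+|\le\eta\Lambda(t)\quad\text{on }(B_5\setminus B_2)\times(-\infty,t].\tag{5.7}
$$

This difference is caloric there, so its gradient satisfies the same bound for $3\le|x|\le4$.

Take $\beta\in C_c^\infty(B_4;[0,1])$ equal to $1$ on $B_3$, and set

$$
\widetilde\phi=\phi_++\beta(\psi-\phi_+)>0.
$$

Since $\kappa_+=\kappa_-$ outside $B_1$, and both equal $1$ on $B_4\setminus B_3$,

$$
|P_{\kappa_-}\widetilde\phi|\le\eta\Lambda(t)\mathbf 1_{B_4\setminus B_3}.\tag{5.8}
$$

For $t\le0$, the functions $\phi_\pm$ and $\widetilde\phi$ are bounded above and below by positive constants. Their ratio $r=\widetilde\phi/\phi_-$ equals $1$ on $\Sigma$ and satisfies

$$
-\Delta r+2\kappa_-\nabla u_{0,-}\cdot\nabla r=\frac{P_{\kappa_-}\widetilde\phi}{\phi_-}+(\kappa_--1)\frac{|\nabla r|^2}{r}\ge-\eta.
$$

The drift is uniformly bounded, so the elliptic maximum principle gives $\phi_-\le\widetilde\phi+\eta$ for $t\le0$.

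By (P3) and (5.8), the function $\widetilde\phi+\eta\Lambda(T)e^t$ is a supersolution on $\Omega\times[0,T]$. As $\Lambda(T)\ge c$, it dominates $\phi_-$ on the parabolic boundary. Comparison and (5.7) give $\phi_-\le\phi_++\eta\Lambda(T)$ outside $B_2$.

Next fix $y\in S$ and $\tau\in(0,T]$, and put $M=\max_\pm\phi_\pm(y,\tau)\ge c$. By (5.1), (5.4) and (5.8), the function $\widetilde\phi+\eta MZ_2$ is a supersolution on $\Omega\times[0,\tau)$. It also dominates $\phi_-$ on the parabolic boundary. Evaluate at $y$, let $t\uparrow\tau$, and use (5.2):

$$
\phi_-(y,\tau)\le\phi_+(y,\tau)+\eta M.
$$

The same arguments apply with the two signs exchanged. This proves (5.5), and proves (5.6) on $S$. Since $\phi_+=\phi_-$ on $\Sigma$, comparison extends (5.6) to $\Omega\setminus B_D$. ∎

We now estimate $d_u$. In $\Omega\setminus\overline B_D$, write

$$
\Phi_\pm=\Phi^b+V_\pm,
$$

where both terms are caloric, $\Phi^b=0$ on $S$, and $V_\pm=0$ on $\Sigma$. The function $\Phi^b$ is the same for both games. Define

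$$
\mathcal N_\pm(x,t)=-\frac{\partial_\nu V_\pm}{K\Phi_\pm}(x,T-t)\ge0\qquad\text{on }\Gamma.
$$

Then

$$
\partial_\nu u_\pm(x,t)=\mathcal N_\pm(x,t)-\frac{\partial_\nu\Phi^b}{K\Phi^b}(x,T-t).\tag{5.9}
$$

By (5.6) and the maximum principle, $e^{-\eta}V_+\le V_-\le e^\eta V_+$. Therefore

$$
|\mathcal N_+-\mathcal N_-|\le\eta\min_\pm\mathcal N_\pm.\tag{5.10}
$$

To bound the right side, let $E_0=1+\|g\|_{C^2}$ and $d_\Sigma=\operatorname{dist}(\cdot,\Sigma)$. Extend $\Phi^b|_\Sigma$ to a function $W$ that is constant along normals near $\Sigma$. Then

$$
|\partial_tW|+|\nabla W|\le CE_0W,\qquad |\Delta W|\le CE_0^2W.
$$

For $\ell=C_2E_0$, consider

$$
\underline\Phi=W\,\frac{e^{-\ell d_\Sigma}-e^{-1}}{1-e^{-1}}\qquad\text{on }\{0\le d_\Sigma\le1/\ell\}.
$$

If $C_2$ is large, then

$$
(\partial_t-\Delta)\underline\Phi\le \frac{We^{-\ell d_\Sigma}}{1-e^{-1}}\,(CE_0^2+CE_0\ell-\ell^2)\le0.
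$$

Thus $\Phi^b\ge\underline\Phi$, with equality on $\Sigma$, and so $\partial_\nu\Phi^b\le CE_0\Phi^b$ there. By (5.9), $\mathcal N_\pm\le|\partial_\nu u_\pm|+CE_0$. Together with (5.10), this yields

$$
\mathcal N_\pm\le CE,\qquad |\partial_\nu u_+-\partial_\nu u_-|\le\eta E.\tag{5.11}
$$

Hence $d_u\le\eta$ for every $(g,h)\in\mathcal P$.

### 5.2 Cauchy Data of the Density

We obtain the flux of agents by differentiating their total cost with respect to $g$. The next two lemmas treat the contribution of the initial population.

**Lemma 5.3.** If $g\ge-2$ for $t\le t_0$, then $\phi_\pm(\cdot,T)\ge c\Lambda(T)$ on $\overline B_D$.

*Proof.* Put $s_j=T-t_0+jt_0/4$. Fix $y\in S$, and let $M_\pm=\phi_\pm(y,s_2)\ge c$. By (5.6), $M_+$ and $M_-$ are comparable. We omit the sign from now on.

By (5.3) and the maximum principle,

$$
\phi\le CM\ \text{ on }\overline B_D\times(-\infty,s_1],\qquad \phi\ge cM\ \text{ on }S\times[s_3,T].\tag{5.12}
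$$

Since $\phi$ is supercaloric, the second inequality gives $\phi(\cdot,T)\ge cM$ on $\overline B_D$. It remains to show that $\phi\le CM$ for $s_1\le t\le T$.

The function $\Phi$ is positive and caloric in the connected smooth domain $\Omega\setminus\overline B_{2\rho}$. By the strong maximum principle and Hopf's lemma, the Dirichlet heat kernel of this domain, at time $t_0/2$ and with pole $y$, is at least $c\,d_\Sigma$ outside $B_D$. Bounding $\Phi(y,s_2)$ from below with this kernel, and using (5.12) inside $B_D$, we get

$$
\int_\Omega d_\Sigma\,\Phi(\cdot,s_0)\le CM^K.
$$

The Dirichlet heat kernel of $\Omega$ is at most $C\,d_\Sigma$ in either spatial variable for times in $[t_0/4,t_0]$. Moreover, $\Phi$ is subcaloric in $\Omega$, and the hypothesis on $g$ gives $\Phi\le C$ on $\Sigma\times[s_0,T]$. It follows that $\Phi\le CM^K+C\le CM^K$ on $\Omega\times[s_1,T]$. ∎

Now let $(g,h)\in\mathcal P(t_0)$. Fix a real $\gamma\in C_c^\infty(\Gamma)$ with $|\gamma|\le1$. For $0\le s\le1$, let $u_\pm^s$ and $\mathcal N_\pm^s$ correspond to $g+s\gamma$. Lemma 5.3 applies to all these inputs, and comparison gives $|u^s_\pm-u_\pm|\le1$. Define

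$$
I_\pm(s)=\int_\Omega m_{0,\pm}\,(u^s_\pm-u_\pm)(\cdot,0)\,dx.
$$

**Lemma 5.4.** We have $|I_+(s)-I_-(s)|\le\eta$, uniformly in $s$ and $\gamma$.

*Proof.* Proposition 5.2 and Lemma 5.3 give $|u_+^s-u_-^s|(\cdot,0)\le\eta$ outside $B_2$, for every $s$. By Lemma 4.2, the integrals over $\Omega\setminus B_2$ differ by at most $\eta$.

Let $\Lambda_*$ be the larger of the values of $\Lambda(T)$ for $g$ and $g+s\gamma$. These values differ by a factor of at most $e$. It suffices to prove, for each of the two inputs, that

$$
\left|\int_{B_2}m_{0,+}\log\frac{\phi_+(\cdot,T)}{\Lambda_*}-\int_{B_2}m_{0,-}\log\frac{\phi_-(\cdot,T)}{\Lambda_*}\right|\le\eta.\tag{5.13}
$$

Apply Lemma 4.3 with $\tau=T$ and $\varphi=\phi_+/\Lambda_*$. By (5.5) on $\partial B_5$ and (P3),

$$
|\psi^0-\phi_+/\Lambda_*|+|\psi^{\pi/N}-\phi_-/\Lambda_*|\le\eta\quad\text{in }B_5.
$$

By Lemma 5.3, the corresponding logarithms also differ by at most $\eta$ at time $T$. Finally, the function

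$$
\Theta(\theta)=\int_{B_2}m_0^\theta\log\psi^\theta(\cdot,T)=\int_{B_2}(m_0^\theta\circ R_\theta)\log\psi^\theta(R_\theta\,\cdot,T)
$$

has period $2\pi/N$. By Lemmas 4.2 and 4.3, it extends holomorphically to $|\theta|<c/\sqrt N$, with bound $C\sqrt N$. Lemma 4.1 gives $|\Theta(\pi/N)-\Theta(0)|\le\eta$, which proves (5.13). ∎

We next bound the derivatives in $s$, omitting the sign. Put

$$
\mathcal L=-\partial_t-\Delta+2\kappa\nabla u^s\cdot\nabla,\qquad v=\partial_su^s.
$$

Then $\mathcal Lv=0$, $v|_\Gamma=\gamma$ and $v(\cdot,T)=0$. Also,

$$
\mathcal L(\partial_s^2u^s)=-2\kappa|\nabla v|^2\le0,\qquad \mathcal L(\partial_s^2u^s-Kv^2)=2(K-\kappa)|\nabla v|^2\ge0.
$$

The function $\partial_s^2u^s$ has zero lateral and terminal data. The maximum principle therefore gives

$$
|\partial_su^s|\le1,\qquad -K\le\partial_s^2u^s\le0.\tag{5.14}
$$

These bounds are independent of $g$.

The function $V$ depends linearly and monotonically on its data on $S$. Hence there are finite positive measures $\pi_{x,t}$ on $S\times[0,T]$, independent of $s$, such that

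$$
\mathcal N^s(x,t)=\int\exp\big(K[u^s(x,t)-u^s(y,t')]\big)\,d\pi_{x,t}(y,t').
$$

By (5.14) and (5.11),

$$
\mathcal N^s+|\partial_s^2\mathcal N^s|\le C\mathcal N^0\le CE.\tag{5.15}
$$

Here $E$ is the weight of the original input $g$.

Recall that $m_\pm=1+h\ge0$ on $\Gamma$. Set

$$
\mathcal J_\pm(s)=I_\pm(s)-\int_\Gamma(1+h)\mathcal N_\pm^s,\qquad \mathcal T=1+\int_\Gamma(1+h)E.
$$

Lemma 5.4, estimate (5.10) for $g+s\gamma$, and (5.14)–(5.15) give

$$
|\mathcal J_+-\mathcal J_-|\le\eta\mathcal T,\qquad |\mathcal J_\pm''|\le C\mathcal T\quad\text{on }[0,1].
$$

Taylor's formula at $s=\sqrt\eta$ now yields

$$
|\mathcal J_+'(0)-\mathcal J_-'(0)|\le C\sqrt\eta\,\mathcal T.\tag{5.16}
$$

At $s=0$, multiply $\mathcal Lv=0$ by $m$ and integrate over $Q$. The equation for $m$ gives

$$
\int_\Omega m_0v(\cdot,0)-\int_\Gamma m\,\partial_\nu v=-\int_\Gamma\gamma\,(\partial_\nu m+2Km\,\partial_\nu u).
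$$

For every $s$, the last term in (5.9) is common to both games. Subtracting the two identities therefore gives

$$
\mathcal J_+'(0)-\mathcal J_-'(0)=-\int_\Gamma\gamma\,\big[\partial_\nu(m_+-m_-)+2K(1+h)\partial_\nu(u_+-u_-)\big].
$$

Use (5.11) and (5.16), and take the supremum over $\gamma$. We obtain

$$
\|\partial_\nu m_+-\partial_\nu m_-\|_{L^1(\Gamma)}\le Ce^{-c\sqrt N}\,\mathcal T.
$$

This is the required bound on $d_m$, and Theorem 2.3 follows. ∎

### 5.3 Visibility without the Inclusion

*Proof of Proposition 2.6.* Now $\kappa_*\equiv1$, so $\phi_*=e^{-u_*}$ is harmonic. We send a narrow beam of agents along the $x_1$-axis.

Choose $y=\ell e_1$ with $\overline\Omega\subset B_{\ell-1}$. In this proof put $L=N^3$, $t_1=(T-t_0)/3$ and $t_2=t_1+1/L$. With $G_r=0$ for $r\le0$, define

$$
W=e^L\frac{G_{t-t_1}(x+y)}{G_{1/L}(2y)},\qquad H=\phi_*+W,\qquad \Psi=G_{t_2-t}(x-y).
$$

On $\overline\Omega$ we have $|\partial_x^\alpha\partial_t^jW|\le Cr^{-|\alpha|-2j}W$ for $|\alpha|+j\le2$, where $r=t-t_1>0$. For $r\le c/L$ we also have $W\le Ce^{-1/(8r)}$. Thus

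$$
r^{-j}W\le CL^jH\qquad(0\le j\le4).\tag{5.17}
$$

In particular, $|\nabla\log H|\le CL$ and $\|\log H\|_{C^2}\le CL^4$.

Take $h=0$ and $g(x,T-t)=-\beta(t)\log(H/\phi_*)$, where $\beta$ is a fixed smooth function equal to $1$ for $t\le2t_1$ and to $0$ for $t\ge3t_1$. Then $(g,0)\in\mathcal P(t_0)$ and $\|g\|_{C^2}\le CL^4$.

For $t\le2t_1$, the function $w_\pm=\log(\phi_\pm/H)$ vanishes on $\Sigma$ and solves

$$
\partial_tw-\Delta w-2\nabla\log H\cdot\nabla w=|\nabla w|^2+b_\pm|\nabla\log H+\nabla w|^2.
$$

Consider the linear problem with the same left side and a source $q$. The maximum principle gives $\|w\|_\infty\le C\|q\|_\infty$, since the drift is uniformly bounded for $t\le0$. Interior and boundary estimates at scale $1/L$ then give $\|\nabla w\|_\infty\le CL\|q\|_\infty$. As $N^{-k}L^4\le1/N$, the contraction principle and uniqueness yield

$$
\|w_\pm\|_\infty+L^{-1}\|\nabla w_\pm\|_\infty\le CN^{-k}L^2.
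$$

Hence $E\le CL^4$ at these times. Using (5.17), we also obtain

$$
q_\pm:=(\partial_t-\Delta)\phi_\pm=b_\pm\frac{|\nabla\phi_\pm|^2}{\phi_\pm}=b_\pm\Big(W\frac{|x+y|^2}{4r^2}+O(W+L^2)\Big).
$$

For $s=Lr\in(0,1)$, the function $e^{-L}W\Psi$ is the Gaussian probability density with mean $(2s-1)y$ and covariance $2s(1-s)L^{-1}I$. Its width is $o(1/N)$, and for small $s$ its mass in $B_1$ is at most $Ce^{-cL/s}$. Since $N$ is even, $\cos N\vartheta=1$ on the $x_1$-axis away from the origin. Consequently,

$$
\int_0^{t_2}\!\!\int_\Omega(q_+-q_-)\Psi=2e^LLN^{-k}\Big(\ell^2\int_0^1\chi((2s-1)y)\,ds+o(1)\Big)\ge ce^LLN^{-k}.
$$

By Green's formula, the left side equals

$$
-\int_\Omega\big((\phi_+-\phi_-)\Psi\big)(\cdot,0)-\int_0^{t_2}\!\!\int_\Sigma\Psi\,\partial_\nu(\phi_+-\phi_-).
$$

The first integral is $O(1)$. On $\Sigma$ we have $|\partial_\nu(\phi_+-\phi_-)|\le CL^4H\,d_u$. We also have $H\Psi\le Ce^LL^{n/2}$ there, because $\Sigma$ is at distance at least $1$ from $\pm y$. It follows that

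$$
d_u\ge cN^{-k}L^{-3-n/2}=cN^{-k-9-3n/2}.\qquad∎
$$
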